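# Ranking index criteria by the hardness of their minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decision trees and branching programs are induced by partitioning a sample so as to minimize an index criterion. The classical boosting bounds rank these criteria, with Matsushita error first, followed by the entropy, Gini index and the empirical error. Nock and Nielsen looked for a computational counterpart to this ranking, but on their hard samples the first three criteria induce the same concept.

We rank the criteria by the approximability of the minimization itself, over partitions with a given number of cells and with arbitrarily many classes. The error and Gini index admit constant ratios. Under the Gap Exponential Time Hypothesis, we prove that on $m$ examples the entropy admits no ratio $(\log m)^{1/8-\varepsilon}$, while $O(\log m)$ is achievable, and that Matsushita error admits no ratio $m^{o(1)}$, while $O(\sqrt m)$ is achievable. The criteria therefore fall into three separate levels, in the reverse of the boosting order. For the entropy, the strongest earlier lower bound in the literature was APX-hardness.

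*Keywords:* Classifier induction; Hardness of approximation; Index criteria; Entropy

## 1. Introduction

A domain-partitioning classifier cuts the observations into cells and predicts one class in each cell. The usual induction algorithms choose the cells by minimizing a concave measure of their impurity, called an index criterion. This happens when the values of a nominal attribute are grouped at a node of a decision tree [6], and when the nodes of a branching program are merged [18].

Kearns and Mansour [15] compared the criteria through boosting. Their size bounds are best for Matsushita error, weaker for the entropy, and weaker still for Gini index. Nock and Nielsen [22] then asked how the criteria compare in computational terms. On samples built from Set Cover, they found the same order for the relative decrease of the criterion in one step. They also pointed out that the three criteria produce identical concepts on these samples. It thus remained open whether one of them is harder to minimize than another.

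We study this question for the basic problem of finding the best partition with $k$ cells. With two classes there is nothing to rank: some optimal partition consists of intervals of the class probability, and dynamic programming finds it [6,7]. With many classes, Laber et al. [16] obtained constant ratios for $k=2$. For general $k$, Cicalese and Laber [8] gave ratio $3$ for Gini index. For the entropy they gave ratios $O(\log m)$ and $O(\log^2\min\{k,d\})$, where $m$ is the number of examples and $d$ the number of classes. Both problems are APX-hard [9,17]. These results leave open that every criterion has a constant ratio.

We show that this fails, unless the Gap Exponential Time Hypothesis (Gap-ETH) is false.

| Criterion | Ratio achievable in polynomial time | Ratio excluded here |
|---|---|---|
| Error, Gini index | $O(1)$ | |
| Entropy | $O(\log m)$ | $(\log m)^{1/8-\varepsilon}$ |
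| Matsushita error | $O(\sqrt m)$ | $m^{o(1)}$ |

The last column is our contribution. Its proofs borrow several ideas. Feige and Kilian [12] used zero knowledge to pass from packing problems to covering problems, and we obtain zero knowledge as Ishai et al. [14] do. Our first family of samples is a birthday repetition [1], close to those used for Densest $k$-Subgraph [5,19]. The second uses long codes [2], self-correction [4], a counting argument of Zyablov and Pinsker [24], and conditioning to remove correlations [23]. Its new ingredient is a linear code that has a large distance and yet contains, for every satisfying assignment, a large subspace with small projections.

Section 2 states the problem and Section 3 builds the two families of samples. Section 4 derives the ranking, Section 5 extends it, and Section 6 concludes.

## 2. Index criteria and their minimization over partitions

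A sample consists of $m$ examples $(x,y)$, where $x$ is an observation and $y$ a class. An observation may occur with several classes. A partition with $k$ cells is a map $f$ from the observations to $\{1,\dots,k\}$. Throughout, $(X,Y)$ is a uniformly drawn example and $Z=f(X)$.

Let $\phi$ be concave on $[0,1]$, with $\phi(0)=\phi(1)=0<\phi(1/2)$. Its index criterion is
$$\boldsymbol I(f)=\sum_z\Pr[Z=z]\sum_y\phi\big(\Pr[Y=y\mid Z=z]\big).\tag{1}$$
The choices $t(1-t)$, $-t\ln t$ and $\sqrt{t(1-t)}$ for $\phi(t)$ give Gini index $\boldsymbol I_G$, the entropy $\boldsymbol I_H(f)=H(Y\mid Z)$ and Matsushita error $\boldsymbol I_M$. With two classes, these are the criteria of [15,22] up to scaling. The empirical error $\hat\varepsilon(f)$ is that of the majority vote in each cell. Given a sample and $k$, an algorithm has *ratio* $\rho$ if it returns a partition whose criterion is at most $\rho$ times the minimum.

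All formulas below are in 3CNF, with $n$ clauses and a bounded number of occurrences of each variable. A formula is *far* if every assignment violates at least $\delta_0n$ clauses. We use Gap-ETH [11,20] in its randomized form:

> There are constants $\delta_0,c_0>0$ such that no randomized algorithm distinguishes satisfiable formulas from far ones in time $O(2^{c_0n})$.

Entropies are in nats. The *total correlation* of several variables is the sum of their entropies minus their joint entropy. It equals the Kullback–Leibler divergence from their joint law to the product of their marginals. Suppose that an event is impossible under the joint law and has probability $p$ under the product. Then Jensen's inequality gives
$$\text{total correlation}\ \ge\ -\ln(1-p)\ \ge\ p.\tag{2}$$

## 3. Hard samples

A satisfying assignment easily yields one good cell. A partition needs good cells around *all* observations, and the reduction has to list these observations without knowing the assignment. The first two lemmas deal with this.

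We work with a graph whose vertices are called *blocks* and whose edges carry constraints on pairs of letters. A labeling of a set of blocks is *valid* if it satisfies all constraints inside that set. Given $r$, a set is *sparse* if each connected component that it induces has at most $r$ blocks.

**Lemma 1.** *Fix integers $r\ge2$ and $R\ge1$, and let $\delta=\delta_0/(4r+2)$. Given a formula with $n\ge R$, one can in polynomial time either refute it or build a constraint graph on $M=(2r+1)\lceil n/R\rceil$ blocks as follows. Its degree and its alphabet $\Sigma$ are bounded in terms of $r$ and $R$. Each sparse set $T$ has a distribution $\mathcal D_T$ on its valid labelings, which is an efficiently computable product over the components of $T$. Moreover:*

(i) *If the formula is satisfiable, there is a random valid labeling of all blocks whose restriction to every sparse $T$ has law $\mathcal D_T$.*

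(ii) *If the formula is far, no set of more than $(1-\delta)M$ blocks has a valid labeling.*

**Proof.** By [3], any function of $2r+1$ inputs from a finite set has a perfectly correct protocol in which the joint law of the views of any $r$ parties depends only on their inputs and on the output. A view consists of an input, random coins and the messages received. Two views are consistent if each receives the messages that the other would send. Pairwise consistent views of all parties form an execution of the protocol [14].

Split the clauses into $\lceil n/R\rceil$ groups of at most $R$. Write each variable as the sum modulo $2$ of $2r+1$ shares, one per party. For each group, take a protocol that decides from the shares whether its clauses hold.

A block is a pair (group, party), and its letter is a view. Two blocks are adjacent if their groups coincide or share a variable. Two views in the same group must be consistent and accepting. Two views of the same party must agree on common shares. The remaining constraints are trivial.

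For (i), draw the shares of a satisfying assignment, and all coins, uniformly. Different components of a sparse set involve disjoint groups and variables, so they are independent. One component involves at most $r$ parties, and their shares are uniform whatever the assignment. Given all shares, their views in different groups are independent, with laws that depend only on their own shares. The law of a component is therefore the same for every assignment that satisfies its groups. We compute it from any such local assignment, and this defines $\mathcal D_T$. If some connected set of at most $r$ blocks has no such assignment, the formula is refuted.

For (ii), take a valid labeling of more than $(1-\delta)M$ blocks. The fully labeled groups agree on their shares, so one assignment satisfies all of them. The other groups contain fewer than $\delta MR\le\delta_0n$ clauses, so the formula is not far. □

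Next, let $\mathcal X_0$ be a finite set with positive weights $\mu_1\ge\mu_2\ge\cdots$, and let $G\ge1$. To *select* from $(\mathcal X_0,\mu,G)$, we take an index $i$ maximizing $i\mu_i$, let $\mathcal X$ consist of the $i$ heaviest elements, and put
$$k=\big\lfloor 4|\mathcal X|L^2/G\big\rfloor,\qquad L=1+\ln|\mathcal X_0|.\tag{3}$$

**Lemma 2.** *Let $K$ be a random set that always has at least $G$ elements. Suppose that a uniform element of $K$ lies in $\mathcal X_0$ with probability at least $1/2$, and that its law on $\mathcal X_0$ is proportional to $\mu$. Then $\mathcal X$ is covered by $k$ possible values of $K$.*

**Proof.** Scale $\mu$ to be this law. Since $\sum_j\mu_j\le i\mu_i\sum_j1/j$, we have $i\mu_i\ge1/(2L)$. Each $x\in\mathcal X$ thus satisfies
$$1\ge\Pr[x\in K]\ge G\mu(x)\ge \frac{G}{2L|\mathcal X|}.$$
In particular, the number rounded in Eq. (3) is at least $2$, so $k\ge2|\mathcal X|L^2/G$. Then $k$ independent copies of $K$ miss $x$ with probability at most $e^{-L}<1/|\mathcal X|$, and a union bound concludes. □

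Lemma 2 will apply to satisfiable formulas, so our reductions reject the formula if $k=0$.

### 3.1. An additive gap in entropy

Apply Lemma 1 with $r=2$ and $R=1$. Let $\ell=\lambda M$ be an integer with $n^{-1/4}\le\lambda\le\lambda_0$, where $\lambda_0$ is a small enough constant. We regard a labeling as a set of pairs (block, letter).

Let $G$ be the number of sparse sets of $2\ell$ blocks. Let $\mathcal X_0$ consist of the labelings of these sets $T$ that have positive probability under $\mathcal D_T$, weighted by this probability. Select $\mathcal X$ and $k$. The sample has one example $(x,y)$ for each $x\in\mathcal X$ and each $y\subset x$ with $|y|=\ell$. Both its size and the time to build it are at most $\exp(O(\lambda\ln(1/\lambda)n))$.

**Lemma 3.** *If the formula is satisfiable, some partition with $k$ cells has at most $\binom M\ell$ classes in each cell. If the formula is far and $n$ is large, every partition with at most $ke^{\delta\lambda^2M/100}$ cells satisfies*
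$$H(Y\mid Z)\ge\ln\binom M\ell+\frac{\delta\lambda^2M}5 .$$

**Proof.** In the first case, let $K$ consist of the restrictions of the labeling of Lemma 1(i) to the sparse sets of $2\ell$ blocks. The observations in $K$ carry at most $\binom M\ell$ classes, and Lemma 2 applies.

In the second case we first bound $G$. The graph has $O(M)$ connected triples. Hence there is an integer $w=\Theta(\lambda^3M)$ such that at least half of the sets of $2\ell+w$ blocks contain at most $w$ connected triples. Deleting one block from each triple shows that each of these sets contains a sparse set of $2\ell$ blocks. So $G\binom{M-2\ell}w\ge\frac12\binom M{2\ell+w}$, which is the same as $2G\binom{2\ell+w}w\ge\binom M{2\ell}$. As $X$ is uniform on $\mathcal X$, Eq. (3) gives
$$H(X\mid Z)\ge\ln\binom M{2\ell}-\frac{\delta\lambda^2M}{100}-O\big(\lambda^3\ln(1/\lambda)M\big).\tag{4}$$

List the pairs of $X$ in random order as $W_1,\dots,W_{2\ell}$, and put $h_j=H(W_{j+1}\mid Z,W_1,\dots,W_j)$. By exchangeability, $h_j-h_{j+1}$ is the mutual information of $W_{j+1}$ and $W_{j+2}$ given $Z,W_1,\dots,W_j$.

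Say that two pairs *conflict* if they give different letters to one block or violate a constraint. By Lemma 1(ii), the conflict graph has independence number at most $(1-\delta)M$. The Motzkin–Straus theorem [21] says that two independent, identically distributed vertices of a graph are equal or adjacent with probability at least the inverse of its independence number. Now $W_{j+1}$ and $W_{j+2}$ have the same conditional law, and they are never equal or in conflict. By Eq. (2),
$$h_j-h_{j+1}\ge\frac1{(1-\delta)M}.$$

Put $e_j=h_j-\ln(M-j)$. Then $e_j-e_{j+1}\ge(1+\delta)/M-1/(M-2\ell)\ge\delta/(2M)$, and therefore
$$2\sum_{j<\ell}e_j\ge\sum_{j<2\ell}e_j+\frac{\delta\ell^2}{2M}.$$
The sum on the left is $H(Y\mid Z)-\ln\binom M\ell$, and the sum on the right is $H(X\mid Z)-\ln\binom M{2\ell}$. Eq. (4) now gives the claim when $\lambda_0$ is small. □

### 3.2. A multiplicative gap in entropy

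The two entropies in Lemma 3 have a ratio close to $1$, so the entropy criterion needs other samples. Their observations will be the words of a code, split among $D$ players, and a class will be the part held by one player. A satisfying assignment will give large cells in which each player sees few values. Conversely, the distance of the code will force many players to vary inside any large cell, and from their variation we shall read a valid labeling.

We write $*$ for the coordinatewise product.

**Lemma 4.** *For each $\theta\in(0,1/10)$ there are a field $\mathbb F$ of size $q=O(\theta^{-2})$ and infinitely many lengths $D$, with bounded ratios between consecutive ones, for which there exist linear codes $C_1,C_2,C_3\subseteq\mathbb F^D$ such that:*

- *$\dim C_1\ge\theta D$ and $\dim C_2\ge(1-5\theta)D$;*
- *$C_3$ has minimum distance at least $\theta D$;*
- *for nonzero $u\in C_1$ and $v\in C_2$, the product $u*v$ is a nonzero word of $C_3$.*

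**Proof.** For a square prime power $q$, Garcia and Stichtenoth [13] give function fields over $\mathbb F_q$ with more than $D$ rational places and genus at most $(1+o(1))D/(\sqrt q-1)$, for geometrically growing $D$. Choose $q$ so that the genus is eventually at most $\theta D$. Evaluate at $D$ places the functions whose only pole is at one further place. For $C_1$, $C_2$ and $C_3$, bound the order of this pole by $\lceil2\theta D\rceil$, by $\lfloor(1-3\theta)D\rfloor-1$ and by their sum, respectively. A nonzero function of any of these kinds has at most $(1-\theta)D$ zeros. The dimensions follow from Riemann's inequality. □

**Parameters.** Fix $r\ge100$, which determines $\delta$. Choose $\theta$ with $21\theta\ln q\le\delta/2000$. Put $\zeta=\theta\delta/(2000q)$, and choose an integer $\kappa$ with
$$\theta\kappa\ge200q,\qquad e^{-\theta\kappa/16}\le\zeta/2 .$$
None of these constants depends on $R$. Now fix any $R$ and apply Lemma 1. Asymptotic notation refers to $n\to\infty$ with all these constants fixed.

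Take a length $D$ from Lemma 4 with $n^{1/4}\le D=O(n^{1/4})$. Exhaustive search finds the three codes in time $2^{O(D^2)}=2^{o(n)}$.

**Words.** Choose $a$ with $q^a=\Theta(n^{1/r})$, and let $U=\mathbb F^\Sigma\times\mathbb F^a$. A *symbol* is a pair $(p,w)\in U\times\mathbb F$, made of a query and an answer. The number of symbols is
$$\Lambda=q|U|=\Theta(n^{1/r}).$$
Each block has $\kappa$ *slots*, so there are $N=\kappa M$ slots in all. A *word* puts one symbol in each slot. The words form a vector space over $\mathbb F$.

A *secret* for a block consists of a letter $\sigma\in\Sigma$ and a pad $\pi\in\mathbb F^a$. It answers the query $p=(g,u)$ by $g(\sigma)+\langle\pi,u\rangle$, which is linear in $p$. Given secrets $\xi$ for all blocks, the correctly answered words form a subspace $H_\xi$ of size $|U|^N$.

A block is *open* in a word if the $u$-parts of its $\kappa$ queries are linearly dependent. If a block is not open, a uniform pad makes its answers uniform, whatever its letter. A word $v$ is *discreet* if its set $T$ of open blocks is sparse. In that case, let $\mu(v)$ be the probability that $v\in H_\xi$ when the letters on $T$ follow $\mathcal D_T$ and all pads are uniform and independent. This weight is computable in polynomial time, and it has the following property:

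(P) A discreet word of positive weight is correctly answered by some secrets whose letters on the open blocks form a valid labeling.

With uniform queries, the blocks are open independently, each with probability at most $q^{\kappa-a}$. There are $O(M)$ connected sets of $r+1$ blocks. Hence uniform queries give a discreet word with probability $1-O(n^{-1/r})$.

**Players.** Give each slot to one of $D$ players, uniformly and independently. Let $s_i$ be the number of slots of player $i$, and $v_i$ the part of a word $v$ in these slots. Let $E_i\subseteq(U\times\mathbb F)^{s_i}$ be the kernel of a uniformly random matrix with $\lfloor(\dim U-21\theta)s_i\rfloor$ rows.

A *test* is a set of four slots that lie in one block or in two adjacent blocks. A *box* of player $i$ is a product of nonempty sets of symbols $A_t$, one for each of its slots $t$. The box is *narrow* if
$$\sum_t\ln\frac{|A_t|}{|U|}\le-\frac{\delta s_i}{1000}.$$
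The *neighborhood* of the box consists of the strings whose symbol lies outside $A_t$ in at most $s_i/\Lambda$ slots $t$.

**Lemma 5.** *With probability $1-o(1)$, all of the following hold.*

(a) *Every player has $N/(2D)\le s_i\le2N/D$ and $\dim E_i\le2s_i$.*

(b) *Let $\beta=\lceil\theta D/2\rceil/D$. Any set of $\beta D$ players holds at least $\beta\kappa/2$ slots in all but at most $\zeta M$ blocks.*

(c) *Only $o(M)$ tests have two slots with the same owner. Any four players are the four owners of $O(\log n)$ tests.*

(d) *Every coset of $E_i$ has at most $q^{\Lambda^2}$ elements in the neighborhood of any narrow box.*

**Proof.** Part (a) follows from Chernoff's bound and from the fact that each matrix has full rank except with probability $q^{-s_i}$.

For (b), fix the set of players. The blocks fail independently, each with probability at most $e^{-\beta\kappa/8}\le\zeta/2$. More than $\zeta M$ of them fail with probability $e^{-\Omega(M)}$, and there are at most $2^D$ sets.

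For (c), the expected number of tests with a repeated owner is $O(M/D)$. The tests split into $O(1)$ families of pairwise disjoint tests. In each family, the number owned by four given players is binomial with mean $O(M/D^4)=O(1)$. It exceeds $\log n$ with probability $n^{-\omega(1)}$.

For (d), a translate of a narrow box is narrow, so it suffices to treat $E_i$ itself. A neighborhood is larger than its box by a factor of at most $(e\Lambda^2)^{s_i/\Lambda}=e^{o(s_i)}$. For a narrow box, the size of the neighborhood times the probability that a given nonzero string lies in $E_i$ is therefore at most
$$\exp\big(s_i(-\delta/1000+21\theta\ln q+o(1))\big)\le e^{-\delta s_i/3000}.$$
Linearly independent strings lie in $E_i$ independently. So $E_i$ contains $\Lambda^2$ linearly independent strings of the neighborhood with probability at most $e^{-\delta s_i\Lambda^2/3000}$. A union bound over the players, and over the at most $2^{\Lambda s_i}$ boxes of each, concludes. □

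From now on we assume (a)–(d). The reduction checks (a) and stops if it fails.

**The sample.** Let $s=\lfloor4N/D\rfloor$, and fix injective linear maps $\iota_i:E_i\to\mathbb F^s$. A word $v\in\bigoplus_iE_i$ then defines an $s\times D$ matrix with columns $\iota_i(v_i)$. We call its rows the rows of $v$. Let
$$\mathcal C=\Big\{v\in\bigoplus_iE_i:\ \text{every row of }v\text{ lies in }C_3\Big\}.$$
We have $|\mathcal C|\le q^{2N}$. Two distinct words in a coset of $\mathcal C$ differ for at least $\theta D$ players.

Draw a discreet word $v^0$ with probability proportional to $\mu$. To do so, draw uniform queries until they are discreet, and then draw the answers as in the definition of $\mu$. Let $\mathcal X_0$ be the set of discreet words of positive weight in $v^0+\mathcal C$. Select $\mathcal X$ and $k$ with the weights $\mu$ and with
$$G=q^{\Lambda^3\lceil\theta D\rceil}.$$
The sample has one example $(v,(i,v_i))$ for each $v\in\mathcal X$ and each player $i$. Thus $m\le Dq^{2N}$, and the construction takes time $q^{2N}2^{o(n)}$.

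**Lemma 6.** *If the formula is satisfiable then, with probability $1-o(1)$, some partition with $k$ cells has at most $Dq^{\Lambda^3}$ classes in each cell.*

**Proof.** We first build, for any secrets $\xi$, a subspace $W_\xi\subseteq\mathcal C\cap H_\xi$ of size at least $G$ whose projection on each player has dimension at most $\Lambda^3$.

The space $H_\xi$ is a product over the slots, with dimension $\dim U$ per slot. So $H_\xi\cap\bigoplus_iE_i$ is a product over the players, of dimension at least $21\theta N$. Let $\mathcal P$ be its subspace of words whose rows all lie in $C_2$. Then
$$\dim\mathcal P\ge21\theta N-5\theta Ds\ge\theta N.$$
Requiring one more row to vanish lowers the dimension by at most $D$. The index of the first nonzero row thus takes at least $\theta N/D\ge\Lambda^3$ values on $\mathcal P$. Pick words $P^1,\dots,P^{\Lambda^3}\in\mathcal P$ for which these indexes are distinct. Let $W_\xi$ consist of the words $v$ given by
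$$v_i=\sum_j\gamma^j_i\,P^j_i\quad(1\le i\le D),\qquad\text{where }\gamma^1,\dots,\gamma^{\Lambda^3}\in C_1 .$$
Each $v_i$ lies in the span of the strings $P^j_i$. This bounds the projections and shows that $v\in H_\xi\cap\bigoplus_iE_i$. Each row of $v$ is a sum of products of a word of $C_1$ with a word of $C_2$, so $v\in\mathcal C$.

Suppose that some $\gamma^j$ is nonzero. Among such $j$, take the one whose $P^j$ has the earliest nonzero row. In that row, $v$ equals a single product of two nonzero words, so $v\ne0$ by Lemma 4. Hence $|W_\xi|=|C_1|^{\Lambda^3}\ge G$.

Now draw the letters of $\xi$ as in Lemma 1(i), the pads uniformly, and $v^*$ uniformly in $H_\xi$. On discreet words, the law of $v^*$ is proportional to $\mu$. So $v^0$ is distributed as $v^*$ conditioned on being discreet, an event of probability $1-o(1)$. By Markov's inequality over the cosets of $\mathcal C$, with probability $1-o(1)$ over $v^0$ we have
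$$\Pr[v^*\text{ is discreet}\mid v^*\in v^0+\mathcal C]\ge1/2 .$$
Condition on $v^*\in v^0+\mathcal C$ and let $K=v^*+W_\xi$. Given $\xi$ and $K$, the word $v^*$ is uniform in $K$, so Lemma 2 applies. The observations in $K$ carry at most $Dq^{\Lambda^3}$ classes. □

We turn to far formulas. Suppose that every slot $t$ is given a nonempty set of symbols $A_t$, so that every player has a box. Call a test *free* if every choice of one symbol from $A_t$, for each of its four slots $t$, occurs in some discreet word of positive weight.

**Lemma 7.** *If the formula is far and at most $\zeta M/2$ tests are not free, then fewer than $\theta D/2$ players have a box that is not narrow.*

**Proof.** Otherwise, take $\beta D$ such players and call their slots *active*. There are at most $2\beta N$ active slots. Since $u-1\ge\ln u$,
$$\sum_{t\text{ active}}\Big(\frac{|A_t|}{|U|}-1\Big)>-\frac{2\beta\delta N}{1000}.\tag{5}$$
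Call a block *regular* if it has at least $\beta\kappa/2$ active slots and all tests that meet it are free. At most $2\zeta M$ blocks are not regular.

Consider a regular block with $b$ active slots, and note that $b\ge50q$. By (P), a query that occurs in the sets of two different slots has one and the same answer in both. Each query therefore contributes at most $\max\{q,b\}=b$ to the sum of $|A_t|$ over the active slots. So the block contributes at most $0$ to Eq. (5).

Call a regular block *full* if $|A_t|$ is at least $0.98|U|$ on average over its active slots. We show that the full blocks have a valid labeling.

Take a full block, and let $B_t$ be the set of queries that occur in $A_t$. A query with several answers occurs in only one slot, so $\sum|A_t|\le\sum|B_t|+q|U|$ over the active slots. The average of $|B_t|$ is then at least $0.96|U|$. Hence four of these sets have size at least $0.92|U|$, and their intersection $\Omega$ has size more than $2|U|/3$. Each $p\in\Omega$ has a unique answer $F(p)$, common to these four slots.

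For $g\in\mathbb F^\Sigma$, write $p+g$ for $p+(g,0)$, and define
$$\chi(g)=F(p+g)-F(p),\qquad\text{where }p,\ p+g\in\Omega .$$
Two choices of $p$ involve four symbols, which we may place in the four slots. By freeness and (P), a single secret answers all four. So $\chi(g)$ does not depend on $p$, and the constant function $\mathbf 1$ has $\chi(\mathbf 1)=1$. The map $\chi$ is additive, because for any $g,g'$ there is a $p$ with $p$, $p+g$ and $p+g+g'$ all in $\Omega$. As $\mathbf 1$ is the sum of the indicators $\mathbf 1_\sigma$, some letter $\sigma$ has $\chi(\mathbf 1_\sigma)\ne0$. Label the block with it.

Now take two adjacent full blocks. In each of them, with $\sigma$ its label, place in two of its four slots the symbols of two queries $p,\,p+\mathbf 1_\sigma\in\Omega$. These four symbols occur together in a discreet word of positive weight. Both blocks are open in this word, since two of their queries have the same $u$-part. In each block the two answers differ, which is possible only for a secret with letter $\sigma$. By (P), the two labels satisfy their constraint.

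By Lemma 1(ii), at least $(\delta-2\zeta)M\ge\delta M/2$ blocks are regular and not full. The left side of Eq. (5) is thus at most
$$-\frac{\delta M}2\cdot\frac{\beta\kappa}2\cdot\frac1{50}+2\zeta M\kappa q\ \le\ -\frac{\beta\delta N}{200}+\frac{\beta\delta N}{500}=-\frac{3\beta\delta N}{1000},$$
a contradiction. □

**Lemma 8.** *If the formula is far and $n$ is large, every partition with at most $2^Dk$ cells satisfies $H(Y\mid Z)>D^{1/2}\Lambda^{-7}$.*

**Proof.** Put $c=D^{1/2}\Lambda^{-7}$ and suppose that $H(Y\mid Z)\le c$. The word $X$ is uniform on $\mathcal X$, and the average of $H(X_i\mid Z)$ over the players is at most $c$. We shall give short descriptions to half of the words of $\mathcal X$.

*Conditioning.* Order the players at random. Let $h_j$ be the expected entropy of the part of the $(j+1)$th player, given $Z$ and the parts of the first $j$. Then $c\ge h_0\ge h_1\ge\dots\ge0$. Under the same conditioning, the expected total correlation of the next four parts is
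$$3h_j-h_{j+1}-h_{j+2}-h_{j+3}\le3(h_j-h_{j+3}).$$
These quantities sum to at most $9c$. Let $j_0=\lceil c\Lambda^{13}\rceil$, and note that $j_0\le j_0c=O(D/\Lambda)$. For some $j<j_0$, the expected total correlation is at most $9\Lambda^{-13}$. Markov's inequality then gives a set $J$ of $j$ players with two properties:

- $H(X_J\mid Z)\le3j_0c$;
- given $\omega=(Z,X_J)$, the parts of four random players outside $J$ have expected total correlation at most $27\Lambda^{-13}$.

*Boxes.* For each value of $\omega$, let $A_t$ be the set of symbols that have conditional probability at least $\Lambda^{-3}$ in slot $t$. This set is nonempty, and its complement has conditional probability at most $\Lambda^{-2}$.

Suppose that a test with four distinct owners is not free. Some combination of its symbols is then impossible, although the product of the marginals gives it probability at least $\Lambda^{-12}$. By Eq. (2), the parts of its owners have total correlation at least $\Lambda^{-12}$ given this value of $\omega$. By Lemma 5(a,c), the expected number of tests that are not free is at most
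$$o(M)+O(j_0M/D)+O(D^4\Lambda^{-1}\log n)=o(M).$$
The three terms count the tests with a repeated owner, those with an owner in $J$, and the rest.

*Counting.* Call $\omega$ *typical* if at most $\zeta M/2$ tests are not free and the value of $X_J$ has probability at least $e^{-30j_0c}$ given $Z$. Then $\omega$ is typical with probability at least $0.9-o(1)$, and there are at most $2^Dk\,e^{o(D)}$ typical values.

Fix a typical $\omega$. If player $i$ has a narrow box, give it the list of the elements of $v^0_i+E_i$ in the neighborhood of that box. By Lemma 5(d), this list has at most $q^{\Lambda^2}$ entries. By Markov's inequality, it misses $X_i$ with probability at most $1/\Lambda$. By Lemma 7, fewer than $\theta D/2$ players have no list.

Describe $X$ by giving, for each player, either the entry $X_i$ of its list or a blank. With probability $1-o(1)$, fewer than $\theta D$ blanks are needed. Such a description determines $X$, by the distance of $\mathcal C$. Therefore
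$$|\mathcal X|/2\le2^Dk\,e^{o(D)}\big(q^{\Lambda^2}+1\big)^D=k\,q^{O(D\Lambda^2)}.$$
But Eq. (3) gives $k\le O(n^2)\,|\mathcal X|\,q^{-\theta D\Lambda^3}$. Since $\Lambda\to\infty$, this is a contradiction. □

## 4. Main results

We begin with an upper bound that is valid for every index. For Gini index and the entropy it is due, up to constants, to Cicalese and Laber [8], and the algorithm is a variant of theirs.

**Theorem 9.** *In polynomial time, the error can be minimized with ratio $2$, and the criterion of Eq. (1) with ratio*
$$\frac{m\big(\phi(1/m)+\phi(1-1/m)\big)}{\phi(1/2)} .$$
*This ratio is $O(1)$ for $\boldsymbol I_G$, $O(\log m)$ for $\boldsymbol I_H$ and $O(\sqrt m)$ for $\boldsymbol I_M$.*

**Proof.** Keep the $k$ most frequent classes, and send each observation to the kept class with which it occurs most often. The examples of the discarded classes weigh at most the optimal error, because any partition predicts at most $k$ classes. The remaining mistakes weigh at most the error of the finest partition, which is again at most the optimal error. This gives ratio $2$.

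In any cell, a class other than the predicted one has frequency $0$ or a frequency in $[1/m,1/2]$. Concavity then gives, for every $f$,
$$2\phi(1/2)\,\hat\varepsilon(f)\le\boldsymbol I(f)\le m\big(\phi(1/m)+\phi(1-1/m)\big)\hat\varepsilon(f),$$
and the second ratio follows. □

Next comes the criterion with the best boosting bound.

**Theorem 10.** *Assume Gap-ETH. For every $C$ there is $\gamma>0$ such that no algorithm running in time $O(m^C)$ minimizes $\boldsymbol I_M$ with ratio $m^\gamma$. In particular, no polynomial-time algorithm has ratio $m^{o(1)}$.*

**Proof.** Use the samples of Lemma 3, and put $B=\binom M\ell$. A satisfiable formula gives a partition with $\boldsymbol I_M\le\sqrt B$, by the Cauchy–Schwarz inequality. For a far formula, the bound $\sqrt{t(1-t)}\ge\sqrt t-t$ and Jensen's inequality give, for every partition,
$$\boldsymbol I_M(f)\ge\mathbb E\big[\Pr[Y\mid Z]^{-1/2}\big]-1\ge e^{H(Y\mid Z)/2}-1\ge\sqrt B\,e^{\delta\lambda^2M/10}-1.\tag{6}$$
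Let $\lambda$ be, up to rounding, a constant so small that the reduction and the algorithm together take time $O(2^{c_0n})$. As $\ln m=O(M)$, some $\gamma>0$ satisfies $m^\gamma\le e^{\delta\lambda^2M/20}$. An algorithm with this ratio would distinguish the two cases. □

The entropy lies strictly between the other two levels.

**Theorem 11.** *Assume Gap-ETH. For every $\varepsilon>0$, no polynomial-time algorithm minimizes $\boldsymbol I_H$ with ratio $(\log m)^{1/8-\varepsilon}$.*

**Proof.** Suppose that such an algorithm exists. Use the samples of Section 3.2 with $r>\max\{100,10/\varepsilon\}$. We have $N=\kappa(2r+1)\lceil n/R\rceil$, and neither $\kappa$ nor $q$ depends on $R$. We can therefore choose $R$ so large that $m\le2^n$ and that the reduction and the algorithm together take time $O(2^{c_0n})$.

The following holds with probability $1-o(1)$. If the formula is satisfiable, Lemma 6 gives a partition of entropy at most $\ln D+\Lambda^3\ln q=O(n^{3/r})$. The algorithm then returns a partition of entropy $O(n^{1/8-\varepsilon+3/r})$. If the formula is far, Lemma 8 shows that every partition has entropy $\Omega(n^{1/8-7/r})$. Since $10/r<\varepsilon$, the two cases are distinguished. □

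## 5. Extension of the results

The first extension concerns the index. Consider the Tsallis family $\phi_\alpha(t)=(t-t^\alpha)/(\alpha-1)$ for $\alpha>0$. It gives Gini index at $\alpha=2$, and the entropy as its limit at $\alpha=1$. For $\alpha>1$, Theorem 9 gives a constant ratio. For $\alpha<1$ it gives $O(m^{1-\alpha})$, and Theorem 10 holds with the same proof, the exponent $1/2$ in Eq. (6) becoming $1-\alpha$. Under Gap-ETH, the entropy is thus the single point at which this family passes from constant to polynomial ratios.

The second concerns the class of concepts. Lemmas 3 and 8 bound every partition, however it is represented. So the lower bounds hold for any class that can express all partitions with $k$ cells. Examples are decision trees and decision lists that test subsets of a nominal attribute. Another is branching programs with $k$ leaves, over one Boolean variable per observation. The same lemmas also allow the algorithm extra cells, while the optimum keeps $k$. Theorem 10 still holds with $m^\gamma k$ cells, for a small enough $\gamma$, and Theorem 11 with $2^{(\log_2m)^{1/4}}k$ cells.

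The third concerns the assumption. Dinur [10] turns any 3CNF formula of size $n_0$ into one with $n=n_0(\log n_0)^{O(1)}$ clauses and a constant gap. Take $\lambda=(\log n)^{-b}$ in Lemma 3, for a large constant $b$. The reduction then runs in time $2^{o(n_0)}$, and Eq. (6) gives a gap of $\exp(\Omega(\lambda^2n))$. The ordinary Exponential Time Hypothesis therefore excludes the ratio $m^{1/(\log\log m)^{b+1}}$ for Matsushita error. This already separates it from the entropy.

## 6. Discussion and conclusion

Under Gap-ETH, the index criteria differ in the complexity of their minimization. The best ratio is constant for the error and Gini index, polylogarithmic for the entropy, and polynomial for Matsushita error. This is compatible with the bounds of Nock and Nielsen [22], which measure the relative decrease in one step on two-class samples. However, the order they found does not carry over to the minimization itself.

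Both orders come from the behavior of $\phi$ near $0$. A steep index keeps charging for rare classes, and so a weak hypothesis still removes a sizeable fraction of it in an almost pure cell. The same charge makes the index sensitive to which rare classes share a cell, and our samples encode satisfiability in that choice.

The exact exponents remain open. For the entropy, the exponent of $\log m$ lies between $1/8$ and $1$ by the results above. For Matsushita error, the exponent $\gamma$ of Theorem 10 depends on the running time. It is also open whether the three levels can be separated assuming only $\mathrm P\ne\mathrm{NP}$.

## References

[1] S. Aaronson, R. Impagliazzo, D. Moshkovitz, AM with multiple Merlins, in: Proc. 29th IEEE Conf. on Computational Complexity, 2014.

[2] M. Bellare, O. Goldreich, M. Sudan, Free bits, PCPs, and nonapproximability: towards tight results, SIAM J. Comput. 27 (1998).

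[3] M. Ben-Or, S. Goldwasser, A. Wigderson, Completeness theorems for non-cryptographic fault-tolerant distributed computation, in: Proc. 20th ACM Symp. on Theory of Computing, 1988.

[4] M. Blum, M. Luby, R. Rubinfeld, Self-testing/correcting with applications to numerical problems, J. Comput. System Sci. 47 (1993).

[5] M. Braverman, Y.K. Ko, A. Rubinstein, O. Weinstein, ETH hardness for densest-$k$-subgraph with perfect completeness, in: Proc. 28th ACM-SIAM Symp. on Discrete Algorithms, 2017.

[6] L. Breiman, J.H. Friedman, R.A. Olshen, C.J. Stone, Classification and Regression Trees, Wadsworth, 1984.

[7] D. Burshtein, V. Della Pietra, D. Kanevsky, A. Nádas, Minimum impurity partitions, Ann. Statist. 20 (1992).

[8] F. Cicalese, E. Laber, Approximation algorithms for clustering via weighted impurity measures, arXiv:1807.05241, 2018.

[9] F. Cicalese, E. Laber, Information theoretical clustering is hard to approximate, arXiv:1812.07075, 2018.

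[10] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007).

[11] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[12] U. Feige, J. Kilian, Zero knowledge and the chromatic number, J. Comput. System Sci. 57 (1998).

[13] A. Garcia, H. Stichtenoth, A tower of Artin–Schreier extensions of function fields attaining the Drinfeld–Vladut bound, Invent. Math. 121 (1995).

[14] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai, Zero-knowledge proofs from secure multiparty computation, SIAM J. Comput. 39 (2009).

[15] M. Kearns, Y. Mansour, On the boosting ability of top-down decision tree learning algorithms, J. Comput. System Sci. 58 (1999) 109–128.

[16] E. Laber, M. Molinaro, F. de A. Mello Pereira, Binary partitions with approximate minimum impurity, in: Proc. 35th Internat. Conf. on Machine Learning, 2018.

[17] E. Laber, L. Murtinho, Minimization of Gini impurity via connections with the $k$-means problem, arXiv:1810.00029, 2018.

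[18] Y. Mansour, D. McAllester, Boosting using branching programs, J. Comput. System Sci. 64 (2002) 103–112.

[19] P. Manurangsi, Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph, in: Proc. 49th ACM Symp. on Theory of Computing, 2017.

[20] P. Manurangsi, P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, in: Proc. 44th Internat. Colloq. on Automata, Languages, and Programming, 2017.

[21] T.S. Motzkin, E.G. Straus, Maxima for graphs and a new proof of a theorem of Turán, Canad. J. Math. 17 (1965).

[22] R. Nock, F. Nielsen, On domain-partitioning induction criteria: worst-case bounds for the worst-case based, Theoret. Comput. Sci. 321 (2004) 371–382.

[23] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: Proc. 23rd ACM-SIAM Symp. on Discrete Algorithms, 2012.

[24] V.V. Zyablov, M.S. Pinsker, List concatenated decoding, Problems Inform. Transmission 17 (1981).
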